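# The Price of Unobserved Censoring Times in Calibrating Survival Prediction Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farina, Tchetgen Tchetgen and Kuchibhotla extended the calibration of survival prediction bounds from Type-I censoring, where every censoring time is recorded, to ordinary right-censoring. Their coverage error contains a product of two nuisance errors. We give an example in which no procedure can avoid this product under ordinary censoring, while recording the censoring times removes it. We assume conditionally independent censoring and continuous event times, cap the bounds at a fixed horizon above the target quantile, and allow arbitrary dependence on the covariates. In three further models, the minimax coverage error stays bounded away from zero under ordinary censoring and vanishes with Type-I data. The Type-I error is $\exp\{-\Theta(\sqrt{\log n})\}$ if early censoring is rare and, at each covariate value, *either* conditional survival curve extends analytically in time to a fixed domain, with a fixed and sufficiently large bound. It is polynomially small if censoring satisfies positivity and proportional hazards, with unknown baseline and risk score. If censoring is exponential and reaches the horizon with conditional probability at least $1/s_0$, its exact order is $\exp\{2\sqrt{\log s_0\log n/\pi}\}/\sqrt{n\log n}$. We also characterize the Type-I error for every dominated family of censoring laws, up to a factor depending only on the nominal level.

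## 1 Introduction

### 1.1 Background

A lower prediction bound (LPB) is a time that a new patient will outlive with a prescribed probability. The conformal LPBs of Candès et al. (2023) and Gui et al. (2024) assume Type-I censoring: the end of follow-up is recorded for everyone, including patients whose event came first. Farina, Tchetgen Tchetgen and Kuchibhotla (2025), hereafter FTK, removed this requirement. Their augmented inverse-probability-of-censoring weighted (AIPCW) method uses only the earlier of the two times. Its coverage error is at most a root-$n$ term plus a product of the errors in the fitted event and censoring laws (their Theorem 2.10).

One might expect that nothing is lost in this step. Given the usual data, the law of a censoring time that falls after the event does not involve the event-time distribution. Such a time therefore adds nothing to the likelihood for that distribution. We show that these times can nevertheless decide whether uniformly accurate calibration is possible.

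### 1.2 Problem setup

Let $X\in\mathbb R^d$ be the covariates and $T,C\in(0,\infty)$ the event and censoring times. Put $Y=\min\{T,C\}$ and $\Delta=\mathbf 1\{T\le C\}$. The data $\mathcal D$ are $n$ independent copies of $(X,Y,\Delta)$ under *ordinary censoring*, and of $(X,Y,\Delta,C)$ under *Type-I censoring*. Write
$$F_x(t)=\mathbb P(T<t\mid X=x),\qquad S_x(c)=\mathbb P(C\ge c\mid X=x).$$
Fix a level $\alpha\in(0,1)$ and a horizon $\tau>0$. Every model below includes the following assumption.

**Assumption 1.1.** $T$ and $C$ are independent given $X$. For almost every $x$, $F_x$ is continuous on $[0,\tau]$ and $F_x(\tau)\ge\alpha$.

The last condition says that the oracle LPB, the conditional $\alpha$-quantile of $T$, is at most $\tau$.

**Definition 1.2.** A *procedure* is any measurable, possibly randomized, rule that turns $\mathcal D$ into a function $\hat L:\mathbb R^d\to[0,\tau]$. Its coverage error for a new observation is
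$$\operatorname{err}(\hat L)=\big|\mathbb P(T\ge\hat L(X)\mid\hat L)-(1-\alpha)\big|.$$
The minimax error $\inf_{\hat L}\sup_{P\in\mathcal P}\mathbb E\operatorname{err}(\hat L)$ over a model $\mathcal P$ is denoted by $\mathcal R^{\rm O}_n(\mathcal P)$ for ordinary data and by $\mathcal R^{\rm I}_n(\mathcal P)$ for Type-I data.

Counting overcoverage penalizes the trivial rule $\hat L\equiv0$. The cap at $\tau$ excludes the rule that returns $\infty$ for a fraction $\alpha$ of patients and $0$ for the rest.

### 1.3 Related work

Candès et al. (2023) showed that a distribution-free LPB for $T$ must also be an LPB for $Y$, so some assumption is needed even with Type-I data. Their method, and those of Gui et al. (2024), FTK, and Sesia and Svetnik (2025), rely on an accurate estimate of at least one conditional nuisance function. Censoring-weighted calibration has since been extended to richer data by Wang et al. (2026) and Mao (2026). Our Type-I procedures need no such estimate. We know of no earlier minimax separation between the two censoring schemes.

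Balakrishnan et al. (2023) and Jin and Syrgkanis (2025) proved that products of nuisance errors are unavoidable for many functionals. Our lower bound for ordinary data is in that spirit. It combines the nonidentifiability of competing risks (Tsiatis, 1975) with the device of hiding a latent variable in a continuous covariate (Robins and Ritov, 1997).

Type-I data have the form of semi-competing risks data. Dependence in that setting is commonly handled by a parametric copula or frailty law (Fine et al., 2001; Nevo and Gorfine, 2020), whereas we leave the heterogeneity unrestricted. Our weights act as approximate bridge functions in the sense of proximal survival analysis (Ying, 2022), with $C$ itself as the proxy. Related ideas appear in Good and Toulmin (1956) and Bonhomme (2012).

Theorem 2.5 adapts the duality between linear estimators and two-point lower bounds (Donoho and Liu, 1991; Polyanskiy and Wu, 2019). Polyanskiy and Wu also use complex analysis to evaluate such bounds. Stable extrapolation is studied by Demanet and Townsend (2019) for analytic functions and by Brown and Grabovsky (2024) for completely monotone functions. The choice of polynomial degrees in Theorem 2.4 is modelled on the theory of separately analytic functions (Siciak, 1969).

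### 1.4 Our contributions

In each model of the table, the dependence on $x$ is arbitrary and $\inf_n\mathcal R_n^{\rm O}>0$. Positivity means $S_x(\tau)\ge1/s_0$ for a fixed $s_0>1$.

| Model | Type-I minimax error | Theorem |
|---|---|---|
| $T$ and $C$ exponential, with three known possible rates each | $O(n^{-1/2})$ | 2.2 |
| Either curve uniformly analytic in time, early censoring rare | $\exp\{-\Theta(\sqrt{\log n})\}$ | 2.4 |
| Exponential censoring, positivity | $\asymp e^{2\sqrt{\log s_0\log n/\pi}}/\sqrt{n\log n}$ | 2.6 |
| Proportional hazards censoring, positivity | $O(n^{-\gamma})$, with $\gamma=\gamma(s_0)>0$ | 2.7 |

The first row shows that FTK's product term is sharp for their data and removable with Type-I data. The second gives a different form of double robustness: with Type-I data, regularity in time of either curve suffices, while with ordinary data regularity of both does not. The third rests on a characterization for general censoring families (Theorem 2.5).

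## 2 Calibration With and Without the Censoring Times

### 2.1 The calibration rule

Let $L_\beta(x)$, $\beta\in[0,1]$, be candidate bounds that are continuous and nondecreasing in $\beta$, with $L_0=0$ and $L_1=\tau$. They may be capped conditional quantiles fitted on independent data, or simply $L_\beta=\beta\tau$. All our upper bounds hold for every such family.

Let $m(\beta)=\mathbb P(T<L_\beta(X))$. Given an estimate $\hat m$, we calibrate as FTK do:
$$\hat\beta=\sup\{\beta\in[0,1]:\hat m(\beta)\le\alpha\},\qquad\hat L=L_{\hat\beta},\tag{1}$$
with $\sup\emptyset=0$.

A *weight* is a measurable function $w:(0,\infty)\to\mathbb R$ that vanishes on $(0,\tau)$. It may take negative values. It defines the Type-I estimate
$$\hat m_w(\beta)=\frac1n\sum_{i=1}^nw(C_i)\mathbf 1\{Y_i<L_\beta(X_i)\}.$$
When $C_i\ge\tau$, the indicator equals $\mathbf 1\{T_i<L_\beta(X_i)\}$. Hence
$$\mathbb E\hat m_w(\beta)=\mathbb E\big[F_X(L_\beta(X))\,\mathbb E\{w(C)\mid X\}\big].\tag{2}$$
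The bias is small if $w$ has mean near one under every censoring law in the model. We need not learn which law applies at which $x$.

Write $\|\cdot\|_{\rm BV}$ for the supremum norm plus the total variation.

**Lemma 2.1.** *Under Assumption 1.1:*

*(a) Rule (1) satisfies $\operatorname{err}(\hat L)\le\|\hat m-m\|_\infty$.*

*(b) For every weight, $\mathbb E\|\hat m_w-\mathbb E\hat m_w\|_\infty\le4\{\mathbb Ew(C)^2/n\}^{1/2}$.*

*(c) Suppose $\hat m(\beta)=n^{-1}\sum_i\Psi_i(L_\beta(X_i))$, where the pairs $(X_i,\Psi_i)$ are i.i.d. and $\|\Psi_i\|_{\rm BV}\le V$ on $[0,\tau]$. Then $\mathbb E\|\hat m-\mathbb E\hat m\|_\infty\le8V/\sqrt n$.*

All proofs are in the Supplementary Material.

### 2.2 A separating example

Fix $0<\varepsilon<\min\{\theta,\lambda\}$ with $1-e^{-(\theta-\varepsilon)\tau}\ge\alpha$. In the model $\mathcal P_\varepsilon$, $X$ is uniform on $[0,1]^d$. Given $X=x$, the times $T$ and $C$ are independent exponentials. Their rates are arbitrary measurable functions of $x$ with values in $\{\theta,\theta\pm\varepsilon\}$ and $\{\lambda,\lambda\pm\varepsilon\}$, respectively.

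**Theorem 2.2.** *For every $n$,*
$$\mathcal R_n^{\rm O}(\mathcal P_\varepsilon)\ge\frac{\alpha^2e^{-\theta\tau}}{16\theta^2}\,\varepsilon^2,\qquad\mathcal R_n^{\rm I}(\mathcal P_\varepsilon)\le\frac{4\,(1+e^{(\lambda+\varepsilon)\tau})^3}{\sqrt n}.$$

**Remark 2.3.** With working curves $e^{-\theta t}$ and $e^{-\lambda t}$, FTK's product term is $O(\varepsilon^2)$ on this model. No procedure on ordinary data improves this order, including procedures that impute the missing censoring times. Replacing $T$ by $\min\{T,2\tau\}$ makes FTK's positivity assumption hold. It preserves the lower bound, because coverage is unchanged and the new data are a function of the old.

### 2.3 Double robustness without nuisance estimation

For $r>1$, let $E_r\subset\mathbb C$ be the open ellipse with foci $0,\tau$ and sum of semi-axes $r\tau/2$. Call a function *$(r,M)$-analytic* if it agrees on $E_r\cap[0,\infty)$ with a holomorphic function on $E_r$ bounded by $M$. The model $\mathcal P_{\rm an}(r,M)$ requires that, for almost every $x$:

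1. at least one of $F_x$ and $S_x$ is $(r,M)$-analytic;
2. $1-S_x(c)\le Mc/\tau$ for all $c>0$.

Which curve is analytic is unknown and may vary with $x$. Positivity is not assumed.

**Theorem 2.4.** *Let $r>1$, and let $M$ be sufficiently large in terms of $(\alpha,r)$. There are $c_1,c_2>0$, depending only on $(\alpha,r,M)$, such that for all large $n$,*
$$e^{-c_1\sqrt{\log n}}\le\mathcal R_n^{\rm I}(\mathcal P_{\rm an}(r,M))\le e^{-c_2\sqrt{\log n}}.$$
*In contrast, $\inf_n\mathcal R_n^{\rm O}>0$ even on the submodel in which both curves are $(r,M)$-analytic at every $x$.*

Type-I data give an unbiased estimate of $F_x(t)S_x(c)$ whenever $t\le c$. One can extrapolate backwards in $c$ if $S_x$ is analytic, or forwards in $t$ if $F_x$ is analytic. Each extrapolation is unstable when applied to a rough curve. Our estimator applies the backward extrapolation only to the high-degree part of the Chebyshev expansion in $t$. In both cases, what remains is analytic in $t$ up to a small error, and can be extrapolated forwards.

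### 2.4 A known family of censoring laws

Let $\mathcal G$ be a nonempty family of laws on $(0,\infty)$. The model $\mathcal P(\mathcal G)$ requires only Assumption 1.1 and that the law of $C\mid X=x$ belong to $\mathcal G$ for almost every $x$. Writing $Gw=\int w\,dG$, define
$$b(w)=\sup_{G\in\mathcal G}|Gw-1|,\qquad v(w)=\sup_{G\in\mathcal G}(Gw^2)^{1/2},\qquad\rho_n(\mathcal G)=\inf_w\Big\{b(w)+\frac{v(w)}{\sqrt n}\Big\},$$
where the infimum is over weights with $v(w)<\infty$.

**Theorem 2.5.** *If $\mathcal G$ is dominated by a $\sigma$-finite measure, then for every $n$,*
$$\frac{\alpha(1-\alpha)}{96}\,\rho_n(\mathcal G)\le\mathcal R_n^{\rm I}(\mathcal P(\mathcal G))\le4\rho_n(\mathcal G).$$

Thus weights that ignore the covariates are minimax up to a constant. We next evaluate $\rho_n$ for exponential censoring, which is used in Settings 1, 2 and 6 of FTK's simulations. For $s_0>1$, let $\mathcal G_{\exp}$ consist of the exponential laws whose rates $\lambda>0$ satisfy $e^{-\lambda\tau}\ge1/s_0$.

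**Theorem 2.6.** *As $n\to\infty$, with constants depending only on $(\alpha,s_0)$,*
$$\mathcal R_n^{\rm I}(\mathcal P(\mathcal G_{\exp}))\asymp\frac{1}{\sqrt{n\log n}}\exp\Big\{2\sqrt{\frac{\log s_0\,\log n}{\pi}}\Big\},\qquad\mathcal R_n^{\rm O}(\mathcal P(\mathcal G_{\exp}))\asymp1.$$

The Type-I error is therefore $n^{-1/2+o(1)}$, but it is not $O(n^{-1/2})$.

### 2.5 Proportional hazards with an unknown baseline

The model $\mathcal P_{\rm PH}(s_0)$ requires
$$S_x(c)=\exp\{-\psi(x)\Lambda_0(c)\},\qquad S_x(\tau)\ge1/s_0.$$
Here $\psi>0$ is an unknown measurable function. The baseline $\Lambda_0$ is also unknown. It is continuous and nondecreasing, with $\Lambda_0(0)=0$ and $\Lambda_0(\infty)=\infty$.

**Theorem 2.7.** *For $s_0>1$ there are $K_1,\gamma>0$, depending only on $s_0$, such that $\mathcal R_n^{\rm I}(\mathcal P_{\rm PH}(s_0))\le K_1n^{-\gamma}$ for all $n$. In contrast, $\inf_n\mathcal R_n^{\rm O}(\mathcal P_{\rm PH}(s_0))>0$.*

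The procedure weights each patient according to the rank of the censoring time.

**Remark 2.8.** Each upper bound is proved in the form $\mathbb E\|\hat m-m\|_\infty\le e_n$, where $e_n$ depends only on the model. Hence $\|\hat m-m\|_\infty\le e:=e_n/\epsilon$ with probability at least $1-\epsilon$. Running (1) at level $\alpha-e$ gives a finite-sample $(\alpha,\epsilon)$-PAC bound in the sense of FTK.

One can also clip the AIPCW estimate $\tilde m$ of $m$ to $[\hat m-e,\hat m+e]$ before applying (1). On the same event, the coverage error is at most $\min\{2e,\|\tilde m-m\|_\infty\}$. This retains the AIPCW error bound when the fitted curves are good.

**Remark 2.9.** The Type-I procedures use $X$ only through $L_\beta(X)$. Their guarantees therefore persist if the assumptions hold given $X$ together with an unmeasured variable.

## 3 Discussion

In the models studied here, censoring times that fall after the event make uniform calibration possible without an accurate fit of either curve. FTK's product term cannot be removed for ordinary data, but it need not be the limit when those times are recorded.

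The results concern marginal coverage in the worst case. The hard distributions vary with $n$, so they do not contradict consistency at a fixed distribution. The lower bounds for Type-I data in Theorems 2.5 and 2.6 use the absence of a uniform bound on the event density. The upper bounds rely on extrapolation, their weights can be large, and we have not studied their numerical performance.

Two rates are not fully determined. The constants $c_1$ and $c_2$ in Theorem 2.4 do not match. For an unknown baseline, the minimax error lies between the rates of Theorems 2.6 and 2.7, and we do not know whether it is $n^{-1/2+o(1)}$.

## References

- Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
- Bonhomme, S. (2012). Functional differencing. *Econometrica* 80.
- Brown, H. J. and Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.
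- Candès, E. J., Lei, L. and Ren, Z. (2023). Conformalized survival analysis. *J. R. Stat. Soc. B* 85.
- Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. *Found. Comput. Math.* 19.
- Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19.
- Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci.* 39.
- Farina, R., Tchetgen Tchetgen, E. J. and Kuchibhotla, A. K. (2025). Doubly robust and efficient calibration of prediction sets for right-censored time-to-event outcomes. arXiv:2501.04615.
- Fine, J. P., Jiang, H. and Chappell, R. (2001). On semi-competing risks data. *Biometrika* 88.
- Good, I. J. and Toulmin, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* 43.
- Gui, Y., Hore, R., Ren, Z. and Barber, R. F. (2024). Conformalized survival analysis with adaptive cut-offs. *Biometrika* 111.
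- Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.
- Mao, L. (2026). Conformal prediction for censored life history data. arXiv:2611.15724.
- Nevo, D. and Gorfine, M. (2020). Causal inference for semi-competing risks data. arXiv:2010.04485.
- Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
- Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.
- Sesia, M. and Svetnik, V. (2025). Doubly robust conformalized survival analysis with right-censored data. *ICML*.
- Siciak, J. (1969). Separately analytic functions and envelopes of holomorphy of some lower dimensional subsets of $\mathbb C^n$. *Ann. Polon. Math.* 22.
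- Trefethen, L. N. (2013). *Approximation Theory and Approximation Practice*. SIAM.
- Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. *Proc. Natl. Acad. Sci.* 72.
- Wang, Y., Levis, A. W., Yang, S. and Han, L. (2026). History-aware conformal prediction sets for censored time-to-event outcomes. arXiv:2605.06581.
- Ying, A. (2022). Proximal survival analysis to handle dependent right censoring. arXiv:2208.07014.

---

# Supplementary Material

The symbol $\lesssim$ hides constants that depend only on the fixed parameters of the theorem being proved. We write $\bar\alpha=(1+\alpha)/2$. Other new notation is local to each section.

## S.1 Proof of Lemma 2.1

(a) Let $e=\|\hat m-m\|_\infty$. The function $m$ is continuous, with $m(0)=0$ and $m(1)\ge\alpha$. Either $\hat\beta=0$, or $\hat\beta$ is a limit of points where $m\le\alpha+e$. Hence $m(\hat\beta)\le\alpha+e$. Either $\hat\beta=1$, or $\hat\beta$ is a limit of points where $m>\alpha-e$. Hence $m(\hat\beta)\ge\alpha-e$.

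(b) Let $(w_i,A_i)$ be i.i.d., with $A_i(\beta)\in\{0,1\}$ nondecreasing in $\beta$. Symmetrize with independent random signs. Given the data, the sets $\{i:A_i(\beta)=1\}$ are nested, so the symmetrized supremum is at most the maximum of the absolute partial sums in a fixed order. Doob's $L^2$ inequality gives
$$\mathbb E\sup_\beta\Big|\frac1n\sum_iw_iA_i(\beta)-\mathbb Ew_1A_1(\beta)\Big|\le4(\mathbb Ew_1^2/n)^{1/2}.\tag{E.1}$$

(c) Write $\Psi_i$ as the difference of two nondecreasing functions with values in $[0,V]$. Each such function $h$ equals $\int_0^V\mathbf 1\{h>u\}\,du$. Apply (E.1) for each $u$ and integrate. ∎

## S.2 Proof of Theorem 2.2

All our lower bounds use the next lemma. A *latent model* is a law of $(U,T,C)$ in which $U$ takes finitely many values and $T,C$ are independent given $U$. It *embeds* in $\mathcal P$ if, for every measurable map $u$ from $[0,1]^d$ to the values of $U$, the following law is in $\mathcal P$: $X$ is uniform on $[0,1]^d$, and $(T,C)$ given $X=x$ has the law of $(T,C)$ given $U=u(x)$.

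**Lemma S.1.** *Fix either censoring scheme. Let two latent models embed in $\mathcal P$, and let $F^0,F^1$ be their marginal distribution functions of $T$. Suppose that $F^1-F^0$ does not change sign on $[0,\tau]$ and that $|F^1-F^0|\ge\delta(F^0)^k$ there, with $\delta\in(0,1]$ and $k\ge1$. Let $\mathrm{TV}$ be the total variation distance between their laws of $n$ independent censored observations, with $U$ unobserved. Then the minimax error over $\mathcal P$ is at least*
$$\tfrac12\,\delta(\alpha/2)^k(1-\mathrm{TV}).$$

*Proof.* Fix a procedure and $i\in\{0,1\}$, and put $m_i=\int_{[0,1]^d}F^i(\hat L(x))\,dx$. Cut the cube into $J$ slabs of equal volume, and give them independent labels drawn from the law of $U$ in model $i$. This defines a prior on $\mathcal P$.

Given the data, the labels of the unoccupied slabs keep their prior law. The posterior mean of the miscoverage is therefore within $n/J$ of $m_i$. With probability at least $1-n^2/J$, the observations occupy distinct slabs. Given such covariates, the pairs $(T_j,C_j)$ are i.i.d. from latent model $i$.

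Jensen's inequality and $J\to\infty$ now show that the worst-case error is at least $\mathbb E^i|m_i-\alpha|$. Here $\mathbb E^i$ refers to data from latent model $i$ with independent uniform covariates.

For every $\hat L$, we have $|m_0-\alpha|+|m_1-\alpha|\ge\delta(\alpha/2)^k$. This is clear if $m_0<\alpha/2$. Otherwise it follows from $|m_1-m_0|\ge\delta m_0^k$, which is Jensen's inequality. Integrate against the minimum of the two data laws, whose mass is $1-\mathrm{TV}$. ∎

*Proof of Theorem 2.2.* In latent model 0, the rates of $T$ and $C$ are $\theta$ and $\lambda$. In latent model 1, they are $\theta-\varepsilon U$ and $\lambda+\varepsilon U$, where $U$ is a fair random sign. Both embed in $\mathcal P_\varepsilon$.

In both models, the density of $(Y,\Delta)$ is $\theta e^{-(\theta+\lambda)y}$ at $(y,1)$ and $\lambda e^{-(\theta+\lambda)y}$ at $(y,0)$. Thus $\mathrm{TV}=0$ for ordinary data. Since $F^0(t)\le\theta t$, on $[0,\tau]$ we have
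$$F^0(t)-F^1(t)=e^{-\theta t}(\cosh\varepsilon t-1)\ge\frac{e^{-\theta\tau}\varepsilon^2}{2\theta^2}F^0(t)^2.$$
Lemma S.1 with $k=2$ gives the lower bound.

For the upper bound, let $z_1,z_2,z_3$ be the three possible values of $S_x(\tau)$. Define $\pi_1,\pi_2,\pi_3$ by
$$\sum_{k=1}^3\pi_kz^k=1-\prod_{j=1}^3(1-z/z_j),$$
and set $w(c)=\sum_k\pi_k\mathbf 1\{c\ge k\tau\}$. Since $S_x(k\tau)=S_x(\tau)^k$, we have $\mathbb E\{w(C)\mid X\}=1$. Also $|w|\le(1+e^{(\lambda+\varepsilon)\tau})^3$. Apply (2) and Lemma 2.1. ∎

The models of Theorems 2.6 and 2.7 contain $\mathcal P_\varepsilon$ when $(\lambda+\varepsilon)\tau\le\log s_0$. For $M$ large, the submodel in Theorem 2.4 contains $\mathcal P_\varepsilon$ with $\tau(\theta,\lambda,\varepsilon)=(1-\log(1-\alpha),1,1/2)$. This proves the claims about $\mathcal R_n^{\rm O}$ in those three theorems.

## S.3 Proof of Theorem 2.4

We first record a standard form of stable analytic continuation.

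**Lemma S.2.** *Let $\Omega\subset\mathbb C$ be bounded, open, convex and symmetric about the real axis, with $[0,1]\subset\Omega$. Let $z_0\in[0,1]$. There are $a>0$, $K_0>1$ and $\eta_0\in(0,1)$ with the following property. For every $0<\eta\le\eta_0$ and integer $k\ge1$, there are nodes $z_1,\dots,z_k\in[z_0,z_0+\eta]\subset\Omega$ and real functions $a_1,\dots,a_k$ on $[0,1]$ such that*
$$\sum_ja_j\equiv1,\qquad\sum_j\|a_j\|_{\rm BV}\le(K_0/\eta)^k,\qquad\sup_{[0,1]}\Big|h-\sum_jh(z_j)a_j\Big|\le K_0e^{-ak}\sup_\Omega|h|$$
*for every bounded holomorphic $h$ on $\Omega$.*

*Proof.* Let $\varphi$ map $\Omega$ conformally onto the unit disc, with $\varphi(z_0)=0$ and $\varphi'(z_0)>0$. By symmetry, $\varphi$ is real and increasing on $\Omega\cap\mathbb R$. Put $q=\max_{[0,1]}|\varphi|<1$ and $\delta=\varphi(z_0+\eta)$. Choose $\eta_0$ so that $\delta\le(1-q)/3$. Note that $\delta\gtrsim\eta$.

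Define $z_j$ by $\varphi(z_j)=j\delta/k$. Let $\ell_j$ be the Lagrange basis polynomials for the points $j\delta/k$, and set $a_j=\ell_j\circ\varphi$. Then $\sum_ja_j\equiv1$, and
$$\sum_j\sup_{|z|\le1}|\ell_j(z)|\le\sum_j\frac{(2k/\delta)^{k-1}}{(j-1)!\,(k-j)!}\le(4e/\delta)^{k-1}.$$
Cauchy's estimate bounds $\ell_j'$ on $[-q,q]$, which gives the variation bound.

Apply Hermite's remainder formula to $h\circ\varphi^{-1}$, on circles with radius tending to one. The interpolation error on $[-q,q]$ is at most
$$\frac{\sup_\Omega|h|}{1-q}\Big(\frac{q+\delta}{1-\delta}\Big)^k\le\frac{\sup_\Omega|h|}{1-q}\Big(\frac{1+2q}{2+q}\Big)^k.\qquad∎$$

Rescale time so that $\tau=1$. Let $\mathsf P_j$ be the partial sum of the Chebyshev series on $[0,1]$ over degrees less than $j$. We use three classical facts (Trefethen, 2013, Chapters 3 and 8):

- The Chebyshev polynomial of degree $j$ is bounded by $r^j$ on $E_r$. On $[0,1]$ it is bounded by one and has variation $2j$.
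- A function bounded by one on $[0,1]$ has coefficients bounded by two.
- A holomorphic function bounded by $M$ on $E_r$ has $j$th coefficient bounded by $2Mr^{-j}$, and its series converges to it on $E_r$.

**The estimator.** Let $\eta>0$ be small. Apply Lemma S.2 with $\Omega=E_r$, $z_0=1$, the fixed window $\eta_0$ and $l$ nodes. Evaluate the result at $\eta$ to obtain the functional
$$\mathsf B_lg=\sum_ja_j(\eta)g(z_j),$$
whose nodes satisfy $z_j\ge1$. Put $\mathsf B_0=0$ and $\mathsf D_l=\mathsf B_l-\mathsf B_{l-1}$. There are $a,a'>0$, not depending on $\eta$, such that
$$|\mathsf D_lg|\le2e^{a'l}\quad\text{if }|g|\le1,\tag{E.2}$$
$$|\mathsf B_lg-g(\eta)|+|\mathsf D_lg|\lesssim e^{-al}\quad\text{if $g$ is $(r,M)$-analytic}.\tag{E.3}$$

Fix an integer $\kappa$ with $r^{\kappa/2}>e^{a'}$. Then fix $r_1\in(1,\sqrt r]$ with $r_1^\kappa<e^a$. Apply Lemma S.2 again, with $\Omega=E_{r_1}$, $z_0=0$, window $\eta$ and $k$ nodes. Call the resulting extrapolation operator $\mathsf A$ and its constants $\tilde a,\tilde K$.

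For one observation, put $I_T(t)=\mathbf 1\{T<t\}$ and $I_C(c)=\mathbf 1\{C\ge c\}$. For an integer $p$, define functions on $[0,1]$ by
$$H=\sum_{l=1}^p(\mathsf D_lI_C)\,(I_T-\mathsf P_{\kappa l}I_T),\qquad\Psi=H+\mathsf A\big[I_C(\eta)I_T-H\big].$$
Both can be computed from Type-I data. Indeed, $H=0$ unless $C\ge1$, and in that case $I_T$ is observed on $[0,1]$. The operator $\mathsf A$ evaluates $I_C(\eta)I_T(t)$ only at $t\le\eta$, where it is also observed. We use $\hat m(\beta)=n^{-1}\sum_i\Psi_i(L_\beta(X_i))$.

**Bias.** Fix $x$ and write $F=F_x$ and $S=S_x$. Conditional independence gives
$$\mathbb E[\Psi\mid X=x]-S(\eta)F=\mathsf AQ-Q,\qquad Q=S(\eta)F-\sum_{l=1}^p(\mathsf D_lS)(F-\mathsf P_{\kappa l}F).$$
We claim that $Q=Q_1+Q_2$ on $[0,1]$, where $Q_1$ is holomorphic with $|Q_1|\lesssim1$ on $E_{r_1}$, and $|Q_2|\lesssim e^{-ap}$.

If $F$ is $(r,M)$-analytic, take $Q_2=0$. By (E.2) and the choice of $\kappa$, on $E_{r_1}$ we have
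$$|Q|\lesssim1+\sum_{l\ge1}e^{a'l}(r_1/r)^{\kappa l}\lesssim1.$$

If $S$ is $(r,M)$-analytic, take
$$Q_1=\sum_{l=1}^p(\mathsf D_lS)\mathsf P_{\kappa l}F,\qquad Q_2=\{S(\eta)-\mathsf B_pS\}F.$$
By (E.3), $|Q_2|\lesssim e^{-ap}$. By (E.3) and the choice of $r_1$, on $E_{r_1}$ we have $|Q_1|\lesssim\sum_{l\ge1}e^{-al}\,l\,r_1^{\kappa l}\lesssim1$. This proves the claim.

Lemma S.2 and the bound $1-S(\eta)\le M\eta$ now give, uniformly in $x$,
$$\sup_{[0,1]}\big|\mathbb E[\Psi\mid X=x]-F_x\big|\lesssim\eta+e^{-\tilde ak}+(\tilde K/\eta)^ke^{-ap}.$$

**Stochastic error.** By (E.2), $\|H\|_{\rm BV}\lesssim\sum_{l\le p}l^2e^{a'l}\lesssim e^{2a'p}$. Hence $\|\Psi\|_{\rm BV}\lesssim(\tilde K/\eta)^ke^{2a'p}$. Lemma 2.1(c) yields
$$\mathbb E\|\hat m-m\|_\infty\lesssim\eta+e^{-\tilde ak}+(\tilde K/\eta)^k\big(e^{-ap}+e^{2a'p}n^{-1/2}\big).$$
Take $p=\lfloor\log n/(8a')\rfloor$, $k=\lfloor c_0\sqrt{\log n}\rfloor$ and $\eta=e^{-k}$. For large $n$, $(\tilde K/\eta)^k\le n^{2c_0^2}$. The last term is therefore polynomially small if $c_0$ is a small enough constant. Lemma 2.1(a) gives the upper bound.

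**Lower bound.** Now let $k=\lceil\sqrt{\log(2n)}\rceil$ and $\eta=e^{-k}$. Let $F^0(t)=1-e^{-\theta t}$, with $\theta$ chosen so that $F^0(1)=\bar\alpha$. Let $\zeta(t)=(t/(2r))^k$ on $[0,r]$. Extend $\zeta$ linearly to zero at $2r$, and by zero afterwards.

In both latent models, $U$ is uniform on $\{1,2\}$. If $U=1$, then $C$ is standard exponential. If $U=2$, then $C$ is $\eta$ plus a standard exponential. In model 0, $T$ has distribution function $F^0$ for both values of $U$. In model 1, it has distribution function $F^0+\zeta$ if $U=1$, and $F^0-e^{-\eta}\zeta$ if $U=2$.

The function $\zeta$ is bounded by $2^{-k}$ and has Lipschitz constant at most $k2^{-k}$. For large $n$, these are therefore distribution functions with value at least $\alpha$ at $1$. Since $E_r\subset\{|z|\le r\}$, they are $(r,M)$-analytic for $M\ge2+e^{\theta r}$. Also $\mathbb P(C<c\mid U)\le c$. Thus both models embed.

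Given $C=c\ge\eta$, the odds of $U=1$ against $U=2$ are $e^{-\eta}$. The perturbations cancel, so $T$ has conditional distribution function $F^0$ in both models. Given $C=c<\eta$, the observed laws differ in total variation by $\zeta(c)\le\eta^k$. Hence $\mathrm{TV}\le ne^{-k^2}\le1/2$.

Finally, on $[0,1]$,
$$F^1-F^0=\tfrac12(1-e^{-\eta})\zeta\ge\tfrac14e^{-k}(2r\theta)^{-k}(F^0)^k.$$
Lemma S.1 gives a lower bound of $e^{-O(k)}$. ∎

## S.4 Proof of Theorem 2.5

By (2), $\|\mathbb E\hat m_w-m\|_\infty\le b(w)$. Lemma 2.1 then gives the upper bound.

**Duality.** Write $\rho=\rho_n(\mathcal G)$. Taking $w=0$ shows that $\rho\le1$, and $b(w)+v(w)\ge1$ shows that $\rho\ge n^{-1/2}$. Put $s=1/(n\rho)$.

Let $W$ be the set of weights bounded by $1/(2s)$. It is convex and weak-* compact in $L^\infty$ of the dominating measure. Let $\pi$ range over finitely supported laws on $\mathcal G\times\{\pm1\}$, with mass $p_j$ at $(G_j,\sigma_j)$. Define
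$$\Phi(w,\pi)=\sum_jp_j\{\sigma_j(1-G_jw)+s\,G_jw^2\}.$$
This function is affine in $\pi$. It is convex and weak-* lower semicontinuous in $w$, because $Gw^2=\sup_u\{2G(uw)-Gu^2\}$ over bounded $u$. Under these conditions, the minimax theorem of Fan (1953) gives
$$J:=\min_{w\in W}\sup_\pi\Phi(w,\pi)=\sup_\pi\min_{w\in W}\Phi(w,\pi).$$
A minimizer on the left has $b(w)\le J$ and $v(w)^2\le J/s$. Hence $\rho\le J+\sqrt{J\rho}$, which forces $J>\rho/3$.

For a given $\pi$, let $Q=\sum_jp_jG_j$ and $\bar\sigma=\sum_jp_j\sigma_j$. Let $h\in[-1,1]$ be the density of $\sum_jp_j\sigma_jG_j$ with respect to $Q$. The inner minimum on the right is attained at $w=h\mathbf 1_{[\tau,\infty)}/(2s)$. So some $\pi$ satisfies
$$\bar\sigma-\frac{n\rho}4\int_{[\tau,\infty)}h^2\,dQ\ge\frac\rho3.$$
Put $\kappa=\rho/(3\bar\sigma)\le1$. Then $\kappa^2\int_{[\tau,\infty)}h^2\,dQ\le4/(3n)$. Choose $\tau_0\in(0,\tau)$ so close to $\tau$ that $\kappa^2\int_{(\tau_0,\infty)}h^2\,dQ\le2/n$.

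**Two latent models.** Let $\xi=(1-\alpha)/4$. In model $i\in\{0,1\}$, draw $U=j$ with probability $p_j$. Then draw independently
$$C\sim G_j,\qquad Z\sim\operatorname{Bernoulli}\{\bar\alpha(1+i\xi\kappa\sigma_j)\}.$$
Let $T$ be uniform on $(\tau_0,\tau)$ if $Z=1$, and uniform on $(\tau,2\tau)$ otherwise. The Bernoulli probabilities lie in $[\alpha,1]$, so both models embed in $\mathcal P(\mathcal G)$.

A Type-I observation can be simulated from $(C,Z\mathbf 1\{C>\tau_0\})$ in the same way under both models. Also $\mathbb P(Z=1\mid C)=\bar\alpha\{1+i\xi\kappa h(C)\}$. The $\chi^2$ divergence of model 1 from model 0, for one observation, is therefore at most
$$\frac{\bar\alpha}{1-\bar\alpha}\,\xi^2\kappa^2\int_{(\tau_0,\infty)}h^2\,dQ\le\frac1{4n}.$$
Pinsker's inequality gives $\mathrm{TV}\le1/2$. On $[0,\tau]$ we have $F^1=(1+\xi\rho/3)F^0$. Lemma S.1 with $k=1$ completes the proof. ∎

## S.5 Proof of Theorem 2.6

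Rescale time so that the rates range over $(0,1]$ and $\tau=\log s_0$. Write $G_\lambda$ for the exponential law with rate $\lambda$, and put
$$N=\frac{\log n}\pi,\qquad R=\sqrt{N/\tau},\qquad K=e^{2\tau R}.$$
By Theorem 2.5, it suffices to show that $\rho_n\asymp K/(R\sqrt n)$ for large $n$.

Both bounds use the function
$$B(z)=\frac{\cosh\{N\arccos(1/z)\}}{\cosh(N\pi/2)},$$
with the principal branch of $\arccos$. On $(0,1]$, the two boundary values of $\arccos(1/z)$ are $\pm i\operatorname{arccosh}(1/z)$. Since $\cosh$ is even, $B$ is holomorphic on $\mathbb C\setminus[-1,0]$. It satisfies $B(\bar z)=\overline{B(z)}$.

**Lemma S.3.**

*(i) $|B|\le2\sqrt n$ on its domain, $|B|\le1$ when $\operatorname{Re}z\ge0$, and $|B|\le2/\sqrt n$ on $(0,1]$.*

*(ii) $|B'(iy)|\le N/y^2$ for real $y\ne0$.*

*(iii) $B(z)=e^{-N/z}\{1+O(1/R)\}$, uniformly over $|z|\ge R$.*

*Proof.* The real part of $\arccos(1/z)$ lies in $[0,\pi]$. It lies in $[0,\pi/2]$ when $\operatorname{Re}z\ge0$, and it vanishes on $(0,1]$. Both $|\cosh\omega|$ and $|\sinh\omega|$ are at most $\cosh(\operatorname{Re}\omega)$, and $e^{N\pi}=n$. This gives (i). It also gives (ii), because the derivative of $\arccos(1/z)$ at $iy$ has modulus $y^{-2}(1+y^{-2})^{-1/2}$.

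For (iii), put $\omega=N\arcsin(1/z)=N/z+O(1/R)$. Then $B(z)=(e^{-\omega}+e^\omega/n)/(1+1/n)$. Since $|\omega|=O(R)$ and $n=e^{\pi\tau R^2}$, the claim follows. ∎

**Upper bound on $\rho_n$.** Let $f(z)=(e^{\tau z}-1)/z$. For $\lambda\notin[-1,0]$ and $R'\in\{R,R+2\}$, define
$$u(\lambda)=\frac1{2\pi i}\oint_{|z|=R'}f(z)\,\frac{1-B(\lambda)/B(z)}{z-\lambda}\,dz.$$
By (iii), $B$ has no zeros in $|z|\ge R$, and the singularity at $z=\lambda$ is removable. Hence $u$ is holomorphic and does not depend on $R'$. It is real on $(0,\infty)$. At $z=R'e^{i\vartheta}$, (iii) gives
$$|f(z)|\{1+1/|B(z)|\}\lesssim R^{-1}\exp\{2\tau R\max(\cos\vartheta,0)\}.\tag{E.4}$$

For $\operatorname{Re}\lambda\ge0$, choose $R'$ with $\big||\lambda|-R'\big|\ge1$. Then $|z-\lambda|\gtrsim(R+|\lambda|)/R$ on the contour. By (i) and (E.4), $|u(\lambda)|\lesssim KR/(R+|\lambda|)$. Thus $u$ has uniformly bounded $L^2$ norms on vertical lines in the right half-plane. By the Paley–Wiener theorem, there is a real $\phi\in L^2(0,\infty)$ with
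$$u(\lambda)=\int_0^\infty e^{-\lambda t}\phi(t)\,dt,\qquad2\pi\|\phi\|_2^2=\int_{\mathbb R}|u(iy)|^2\,dy.$$

We need a finer bound on the imaginary axis. On the arc $|\vartheta|\le\pi/3$, we have $|z-iy|\gtrsim R+|y|$ and $\int e^{2\tau R\cos\vartheta}d\vartheta\lesssim K/\sqrt R$. On the rest of the circle, the exponential in (E.4) is at most $\sqrt K$. Therefore
$$|u(iy)|\lesssim\frac{K/\sqrt R+R\sqrt K}{R+|y|}\lesssim\frac{K/\sqrt R}{R+|y|},$$
and so $\|\phi\|_2\lesssim K/R$.

Take $w(c)=\{1+\phi(c-\tau)\}\mathbf 1\{c\ge\tau\}$. The censoring densities are at most one, so $v(w)\lesssim K/R$. For $\lambda\in(0,1]$, Cauchy's formula gives
$$G_\lambda w-1=\lambda e^{-\lambda\tau}\{u(\lambda)-f(\lambda)\}=-\frac{\lambda e^{-\lambda\tau}B(\lambda)}{2\pi i}\oint_{|z|=R}\frac{f(z)\,dz}{B(z)(z-\lambda)}.$$
By (i) and (E.4), $b(w)\lesssim K/(R\sqrt n)$. Hence $\rho_n\lesssim K/(R\sqrt n)$.

**Lower bound on $\rho_n$.** We construct a signed mixture of exponentials with large total mass and a small density beyond $\tau$. Let
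$$A(z)=\frac{z^2B(-z)}{(z+2R)^3},\qquad g(\lambda)=\frac{A(\lambda-i0)-A(\lambda+i0)}{2\pi i},\quad0<\lambda<1.$$
The function $A$ is holomorphic off $[0,1]\cup\{-2R\}$ and vanishes at infinity. Its jump $g$ is real, and (i) gives $|g(\lambda)|\lesssim\sqrt n\,\lambda^2/R^3$. Define
$$\nu(d\lambda)=\lambda^{-1}e^{\tau\lambda}g(\lambda)\,d\lambda,\qquad\mu(t)=\int_0^1e^{-\lambda t}g(\lambda)\,d\lambda.$$
Then $\mu(t)$ is the density of $\int G_\lambda\,\nu(d\lambda)$ at $\tau+t$, and
$$|\nu|((0,1])\lesssim\sqrt n/R^3.\tag{E.5}$$

The function $A(z)/z$ is bounded near $[0,1]$, so we may collapse the circle $|z|=R$ onto that segment. On the circle, $\tau z+N/z=2\tau R\cos\vartheta$. By (iii) and Laplace's method at $\vartheta=0$,
$$\begin{aligned}\nu((0,1])&=\frac1{2\pi i}\oint_{|z|=R}e^{\tau z}A(z)\frac{dz}z\\&=\frac1{2\pi R}\int_{-\pi}^\pi e^{2\tau R\cos\vartheta}\frac{e^{2i\vartheta}}{(2+e^{i\vartheta})^3}\{1+O(1/R)\}\,d\vartheta\asymp KR^{-3/2}.\end{aligned}\tag{E.6}$$

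Next we bound $\mu$. For fixed $n$, $\mu(t)=O((1+t)^{-3})$, so $\mu(t)$ and $t\mu(t)$ belong to $L^1\cap L^2$. For $z=iy\ne0$, Cauchy's formula gives
$$\int_0^\infty e^{zt}\mu(t)\,dt=\int_0^1\frac{g(\lambda)}{\lambda-z}\,d\lambda=A_0(z)-A(z),$$
where
$$A_0(z)=\frac1{2\pi i}\oint_{|\zeta+2R|=R}\frac{A(\zeta)}{z-\zeta}\,d\zeta.$$
On this last circle, $|A(\zeta)|\le9/R$ and $|iy-\zeta|\ge(R+|y|)/3$. Hence $|A_0(iy)|+|A_0'(iy)|\lesssim1/(R+|y|)$. By (i), (ii) and $N=\tau R^2$,
$$|A(iy)|+|A'(iy)|\lesssim\frac{y^2+|y|+N}{(R+|y|)^3}\lesssim\frac1{R+|y|}.$$
Plancherel's theorem now gives
$$\int_0^\infty(1+t^2)\mu(t)^2\,dt\lesssim1/R.\tag{E.7}$$

Let $w$ be any weight with $v(w)<\infty$. The mixture density $q(c)=\int_0^1\lambda e^{-\lambda c}d\lambda$ satisfies $q(c)\ge\{2e(1+c)^2\}^{-1}$ and $\int w^2q\le v(w)^2$. By Cauchy–Schwarz and (E.7),
$$\Big|\int G_\lambda w\,\nu(d\lambda)\Big|=\Big|\int_0^\infty w(\tau+t)\mu(t)\,dt\Big|\lesssim v(w)R^{-1/2}.$$
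Write $1=(1-G_\lambda w)+G_\lambda w$ and integrate against $\nu$. With (E.5) and (E.6), this yields
$$KR^{-3/2}\lesssim\sqrt n\,R^{-3}b(w)+R^{-1/2}v(w).$$
Hence $b(w)+v(w)/\sqrt n\gtrsim K/(R\sqrt n)$. ∎

## S.6 Proof of Theorem 2.7

**The estimator.** Put $\delta=1/(1+\log s_0)$ and $\kappa=1/(2es_0)$. Let $\Omega$ be the open $\kappa\delta$-neighbourhood of $[0,1]$ in $\mathbb C$. Apply Lemma S.2 with $z_0=1$, window $\eta_0$ and $k$ nodes, and evaluate the coefficients at zero. This gives nodes $z_j\in[1,2]$ and numbers $a_j$ with $\sum_ja_j=1$ and $\sum_j|a_j|\le e^{a'k}$. The constants $a,a'$ depend only on $s_0$.

Let $Z=\#\{i:C_i<\tau\}$, and let $\operatorname{rk}_i$ be the rank of $C_i$ in increasing order. There are almost surely no ties. Define
$$\hat h_\beta(z)=\frac1n\sum_i\mathbf 1\{\operatorname{rk}_i>zZ\}\mathbf 1\{Y_i<L_\beta(X_i)\},\qquad\hat m(\beta)=\sum_ja_j\hat h_\beta(z_j).$$
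Let $p=\mathbb P(C<\tau)$. If $p=0$, then $\hat m$ is the empirical miscoverage, and Lemma 2.1 gives error at most $4/\sqrt n$. Otherwise normalize $\Lambda_0(\tau)=1$, so that $\psi(X)\le\log s_0$.

**Analyticity on the rank scale.** The entire function
$$\varphi(\ell)=p^{-1}\,\mathbb E\big[1-e^{-\psi(X)\ell}\big]$$
is strictly increasing on $\mathbb R$ and fixes $0$ and $1$. On the closed $\delta$-neighbourhood of $[0,1]$,
$$|\operatorname{Im}(\psi\ell)|\le1,\qquad-1\le\operatorname{Re}(\psi\ell)\le1+\log s_0.$$
Since $p\le\mathbb E\psi(X)$ and $\cos1>1/2$, we have $\operatorname{Re}\varphi'\ge\kappa$ there. The neighbourhood is convex, so $|\varphi(\ell)-\varphi(\ell')|\ge\kappa|\ell-\ell'|$ on it.

Thus $\varphi$ is injective on this neighbourhood. By Rouché's theorem on discs of radius $\delta$ centred in $[0,1]$, the image of its interior contains $\Omega$. The inverse $\varphi^{-1}$ is holomorphic on $\Omega$, and real at real points by symmetry. Consequently,
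$$h_\beta(z)=\mathbb E\big[F_X(L_\beta(X))\,e^{-\psi(X)\varphi^{-1}(z)}\big]$$
is holomorphic and bounded by $e$ on $\Omega$, with $h_\beta(0)=m(\beta)$. Lemma S.2 gives
$$\sup_\beta\Big|m(\beta)-\sum_ja_jh_\beta(z_j)\Big|\lesssim e^{-ak}.\tag{E.8}$$

**Estimating the node values.** Let $V=p\,\varphi(\Lambda_0(C))$. This is the marginal distribution function of $C$ evaluated at $C$, so $V$ is uniform. Given $X$, the variable $\Lambda_0(C)$ is exponential with rate $\psi(X)$. At every node $z$, therefore, $pz<1$ and
$$h_\beta(z)=\mathbb P\{T<L_\beta(X),\,V>pz\}.$$
Since $z\ge1$, the function $w(C)=\mathbf 1\{V>pz\}$ is a weight. Lemma 2.1(b) gives $\mathbb E\sup_\beta|\hat m_w(\beta)-h_\beta(z)|\le4/\sqrt n$.

The sets $\{i:\operatorname{rk}_i>zZ\}$ and $\{i:V_i>pz\}$ are both upper sets in the ordering of the $C_i$. Their symmetric difference has size at most
$$z|Z-np|+\big|\#\{i:V_i\le pz\}-npz\big|+1,$$
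whose expectation is $O(\sqrt n)$. Hence $\mathbb E\sup_\beta|\hat h_\beta(z)-h_\beta(z)|\lesssim n^{-1/2}$. Together with (E.8), this gives
$$\mathbb E\|\hat m-m\|_\infty\lesssim e^{-ak}+e^{a'k}n^{-1/2}.$$
Take $k=\max\{1,\lceil\log n/(2(a+a'))\rceil\}$. Lemma 2.1(a) proves the theorem with $\gamma=a/\{2(a+a')\}$. ∎
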